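\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Et}{\tilde{\mathbb{E}}}
\newcommand{\Pt}{\tilde{\mathbb{P}}}
\newcommand{\bs}{\bar{\sigma}}
\newcommand{\ts}{\tilde{\sigma}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{A sharp threshold for filtering densities\\ with correlated noise and stable jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
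When a signal shares a Brownian motion with its observation, the filter may be singular even though the signal has a density. We determine how regular the coefficient of the shared noise must be to prevent this, when the remaining signal noise is additive and rotationally symmetric $\alpha$-stable, $0<\alpha<2$, and the drift and the sensor are Lipschitz. A concave modulus of continuity $\omega$ guarantees a filtering density if and only if $\int_0^1\omega(r)^2r^{\alpha-3}\dd r<\infty$. Thus H\"older exponents above $1-\alpha/2$ suffice, and $1-\alpha/2$ itself does not. If $\alpha<1$, then for each smaller exponent there is a model, with a vector observation, whose filter is purely atomic. If $\alpha\geq1$, the filter has no atoms at almost every time. The existence of a density extends to arbitrary additive L\'evy noise, under a corresponding integral test, and to stable noise with an invertible H\"older coefficient.
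\end{abstract}

\section{Introduction}

A nonlinear filter is the conditional law of a hidden signal given the past of an observed process. The equations that govern it are equations for measures. Much of their analytical and numerical theory, however, treats them as stochastic partial differential equations for a density. This paper asks when that density exists. We first recall what is known.

If the signal is independent of the observation noise, the formula of Kallianpur and Striebel \cite{ks} expresses the filter as a reweighting of the law of the signal. The filter then has a density whenever the signal has one. With correlated noise this argument fails, because the observation moves the signal as well as reweighting it; see \cite{sgh} for the resulting singularity on path space. Cass, Clark and Crisan \cite{ccc} showed that the change of measure nevertheless yields the measure-valued filtering equations. Their main example is a jump-diffusion with Borel coefficients of linear growth and a bounded correlation coefficient. They do not address whether the measures so obtained have densities.

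For diffusions, densities were obtained by analytic methods by Krylov and Rozovskii \cite{kr} and Pardoux \cite{p}, and by Malliavin calculus by Bismut and Michel \cite{bm}. Krylov \cite{k} gives an $L^p$ theory for nondegenerate systems with Lipschitz coefficients. For jump-diffusions, the closest work is that of Davie, Germ and Gy\"ongy \cite{dgg}, continued in \cite{gg}. They allow jumps in the observation, which we do not, and show under Lipschitz conditions that an initial $L^p$ density persists. For unconditional laws, Fournier and Printems \cite{fp} and Debussche and Fournier \cite{df} reach H\"older coefficients by freezing them over a short time $\varepsilon$. In our problem, freezing a $\beta$-H\"older correlation coefficient leaves an error that can be of order $\varepsilon^{(1+\beta)/2}$, while hidden $\alpha$-stable noise smooths only at scale $\varepsilon^{1/\alpha}$. That comparison requires $\beta>2/\alpha-1$, and gives nothing for $\alpha\leq1$.

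We consider
\[
\dd X=f(X)\dd t+\bs(X)\dd W+\ts(X_-)\dd L,\qquad \dd Y=h(X)\dd t+\dd W,
\]
where the hidden noise $L$ is a L\'evy process. Suppose first that $L$ is rotationally symmetric $\alpha$-stable, $0<\alpha<2$, possibly with its large jumps removed, that $\ts=I$, and that $f$ and $h$ are Lipschitz. We prove that a concave modulus of continuity $\omega$ for $\bs$ guarantees a filtering density if and only if
\begin{equation}
\int_0^1\omega(r)^2r^{\alpha-3}\dd r<\infty \label{test}
\end{equation}
(Theorem \ref{th:sharp}). When the integral converges, the density exists at each positive time, from any initial law. When it diverges, there is a bounded, time-independent $\bs$ with modulus $\omega$ for which the filter is singular at each positive time, from any initial law. This comes from an exact dichotomy for scalar periodic models with lacunary coefficients (Theorem \ref{th:dichotomy}). In these models the signal has a density, so in the singular case no Bayes formula can express the posterior as a reweighting of the prior.

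There is a second transition at $\alpha=1$ (Theorem \ref{th:atoms}). For $\alpha<1$ and each $\beta<1-\alpha/2$, there is a $\beta$-H\"older coefficient, with a vector observation, for which the filter is purely atomic. For $\alpha\geq1$ the filter has no atoms at almost every time, whatever the locally bounded Borel coefficients $f,h,\bs$. The existence of a density is proved more generally (Theorem \ref{th:density}). It holds for any additive L\'evy noise, with (\ref{test}) replaced by a test involving its exponent, and for stable noise with an invertible, locally H\"older $\ts$. We prove necessity only in the stable case.

The test has a simple interpretation. The hidden noise needs time $r^\alpha$ to mix a region of size $r$. During that time the shared noise distorts the region by a relative amount $\omega(r)r^{\alpha/2-1}$. Condition (\ref{test}) says that these distortions are square summable over dyadic scales. Criteria of this form appear in Kakutani's theorem \cite{kak}, for Riesz products \cite{zyg}, and for elliptic measure \cite{fjk}.

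Several of our tools are borrowed. The $L^2$ estimate for a smoothed conditional law follows the approach of Kurtz and Xiong \cite{kx} and of \cite{dgg}; here the smoothing scale shrinks in time, at a rate paid for by the hidden noise. The proof of singularity uses commutators as in DiPerna and Lions \cite{dl}, but extracts a lower bound from them. Conditionally independent copies go back to Yamada and Watanabe \cite{yw}. The mechanism that creates atoms is related to coalescence in rough stochastic flows \cite{ljr} and to the zero sets of branching processes with immigration \cite{fu}.

\section{The Filtering Model}

We work on a filtered probability space $(\Omega,\cF,(\cF_t),\Pp)$ satisfying the usual conditions. It carries an $\cF_t$-L\'evy process $(W,L)$, where $W$ is a standard Brownian motion in $\R^m$, and $L$ takes values in $\R^d$ and is independent of $W$. The signal $X$ is an adapted c\`adl\`ag process in $\R^d$, and for all $t\geq0$
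\begin{equation}
\begin{aligned}
X_t&=X_0+\int_0^tf(X_s)\dd s+\int_0^t\bs(X_s)\dd W_s+\int_0^t\ts(X_{s-})\dd L_s,\\
Y_t&=\int_0^th(X_s)\dd s+W_t .
\end{aligned}\label{model}
\end{equation}
The coefficients are always Borel and locally bounded. The solution need not be strong or unique, and the law of $X_0$ is arbitrary. The filter $\pi_t$ is the conditional law of $X_t$ given the path $Y_{[0,t]}$. We write
\[
g=f-\bs h,\qquad \E e^{\ii\xi\cdot L_t}=e^{-t\psi(\xi)},\qquad \Psi(r)=\inf_{|\xi|\geq1/r}\re\psi(\xi).
\]
The function $\Psi$ is continuous and nonincreasing. The letters $C,c$ denote positive constants that may change from line to line.

\begin{definition}
Let $0<\alpha<2$. We say that $L$ is of \emph{$\alpha$-stable type} if $\psi(\xi)=\int(1-\cos\xi\cdot w)F(\mathrm{d}w)$ with $F=F_\alpha-F_0\geq0$, where $F_\alpha$ is a positive multiple of $|w|^{-d-\alpha}\dd w$ and $F_0$ is a finite, symmetric, nonnegative measure. The exponent associated with $F_\alpha$ is denoted by $c_\alpha|\xi|^\alpha$.
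\end{definition}

This class contains the rotationally symmetric stable processes and their truncations. For its members $\Psi(r)\asymp r^{-\alpha}$ on $(0,1]$, and each coordinate of $L$ is again of $\alpha$-stable type.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0<\omega(1)$. Then $\omega(r)/r$ is nonincreasing. A function $\phi$ \emph{has modulus} $\omega$ if $|\phi(x)-\phi(x')|\leq\omega(|x-x'|)$ for all $x,x'$.

\begin{condition}\label{c:reg}
For a given modulus $\omega$ and every $R<\infty$, there is $C_R$ such that
\[
|\bs(x)-\bs(x')|^2+|x-x'|\,|g(x)-g(x')|\leq C_R\,\omega(|x-x'|)^2,\qquad |x|,|x'|\leq R.
\]
\end{condition}

\begin{remark}\label{r:reg}
Suppose that $\bs$ has modulus $C\omega$. If $f$ and $h$ are locally Lipschitz, Condition \ref{c:reg} holds, because $r\leq C_R\,\omega(r)$ for $r\leq 2R$. For arbitrary locally bounded $f$ and $h$, it holds with the modulus $\omega(r)+\sqrt r$.
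\end{remark}

\begin{condition}\label{c:noise}
Either (a) $\ts=I$ and $L$ is any L\'evy process, or (b) $L$ is of $\alpha$-stable type and $\ts$ is locally H\"older continuous and everywhere invertible.
\end{condition}

\subsection{Preliminary Estimates}

The estimates of this subsection are deterministic. For $\Phi\in C_b^2(\R^d)$ and $z=x-x'$, put
\begin{align*}
\cG\Phi(x,x')={}&(g(x)-g(x'))\cdot\nabla\Phi(z)+\cJ\Phi(x,x')\\
&+\tfrac12\operatorname{tr}\big[(\bs(x)-\bs(x'))(\bs(x)-\bs(x'))^\top D^2\Phi(z)\big].
\end{align*}
Here $\cJ\Phi(x,x')$ is the generator of the L\'evy process $\ts(x)L^0-\ts(x')L^1$, applied to $\Phi$ at $z$, where $L^0,L^1$ are independent copies of $L$. The operator $\cG$ will describe the difference of two signals with the same observation.

We smooth with the Bessel kernel
\[
G(z)=\frac1{(d+1)!}\int_0^\infty(4\pi v)^{-d/2}e^{-|z|^2/4v}\,v^{d+1}e^{-v}\dd v,\qquad \hat G(\xi)=(1+|\xi|^2)^{-d-2}.
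\]
It is positive, even and of class $C^2$. Differentiation under the integral gives
\begin{equation}
G(z)+|\nabla G(z)|/|z|+|D^2G(z)|\leq Ce^{-|z|/2}. \label{decay}
\end{equation}
Let $G_r=r^{-d}G(\cdot/r)$ and $H_r=-r\partial_rG_r$. Then
\begin{equation}
0\leq\hat H_r(\xi)\leq2(d+2)\min(1,r^2|\xi|^2)\,\hat G_r(\xi). \label{Hhat}
\end{equation}
For a finite measure $\mu$, set $N_r(\mu)=\iint G_r(x-x')\mu(\mathrm{d}x)\mu(\mathrm{d}x')$.

\begin{lemma}\label{l:dom}
For every $b>0$ there is $C_b$ such that, for all $r>0$ and all finite measures $\mu$,
\[
\iint r^{-d}\big(1+|x-x'|/r\big)^{-d-b}\mu(\mathrm{d}x)\mu(\mathrm{d}x')\leq C_bN_r(\mu).
\]
\end{lemma}

\begin{proof}
Let $m_j$ be the mass of the cube $r(j+[0,1)^d)$, $j\in\mathbb{Z}^d$. Since $G$ is positive and continuous, $N_r(\mu)\geq cr^{-d}\sum_jm_j^2$. The left-hand side is at most $Cr^{-d}\sum_l(1+|l|)^{-d-b}\sum_jm_jm_{j+l}$, and $\sum_jm_jm_{j+l}\leq\sum_jm_j^2$.
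\end{proof}

\begin{lemma}[Shrinking the smoothing scale]\label{l:shrink}
Assume Conditions \ref{c:reg} and \ref{c:noise}, and fix $R<\infty$. There are $\kappa_0,\delta,C>0$ such that, for $0<\kappa\leq\kappa_0$, $0<r\leq1$ and every finite measure $\mu$ on $\{|x|\leq R\}$,
\[
\iint\big[\kappa\Psi(r)H_r(x-x')+\cG G_r(x,x')\big]\mu(\mathrm{d}x)\mu(\mathrm{d}x')
\leq C\Big(\frac{\omega(r)^2}{r^2}+r^\delta\Psi(r)\Big)N_r(\mu).
\]
\end{lemma}

\begin{proof}
We have $\omega(|z|)\leq(1+|z|/r)\omega(r)$. Hence Condition \ref{c:reg} and (\ref{decay}) give
\[
|\cG G_r-\cJ G_r|\leq C\,\frac{\omega(r)^2}{r^2}\,r^{-d}(1+|z|/r)^2e^{-|z|/2r}.
\]
Lemma \ref{l:dom} bounds the integral of this term. It remains to treat $\kappa\Psi(r)H_r+\cJ G_r$.

\emph{Case (a).} For integers $j\geq1$ we have $\re\psi(j\xi)\leq j^2\re\psi(\xi)$. Taking $j=\lceil1/(r|\xi|)\rceil$ gives
\[
\re\psi(\xi)\geq\tfrac14\Psi(r)\min(1,r^2|\xi|^2).
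\]
The function $\cJ G_r$ depends only on $z$ and has Fourier transform $-2\re\psi\,\hat G_r$. By (\ref{Hhat}), the transform of $\kappa\Psi(r)H_r+\cJ G_r$ is integrable, and it is nonpositive if $\kappa\leq1/(4d+8)$. The double integral of this function is then nonpositive.

\emph{Case (b).} Let $A$ range over the compact set of invertible matrices $\{\ts(y):|y|\leq R+1\}$. Let $J^A$ be the operator with multiplier $-c_\alpha|A^\top\xi|^\alpha$, so that
\[
J^A\Phi(z)=c\int\big[\Phi(z+w)+\Phi(z-w)-2\Phi(z)\big]\frac{\dd w}{|\det A|\,|A^{-1}w|^{d+\alpha}}.
\]
Put $K^A=\kappa\Psi(r)H_r+2J^AG_r$, an even function. As $G_r\geq0$,
\begin{equation}
\kappa\Psi(r)H_r+\cJ G_r\leq\tfrac12\big(K^{\ts(x)}+K^{\ts(x')}\big)(z)+2F_0(\R^d)G_r(z). \label{frozen}
\end{equation}
The last term contributes $CN_r(\mu)$, which is admissible since $\omega(r)/r\geq\omega(1)$. We have $|\xi|^\alpha\geq r^{-\alpha}\min(1,r^2|\xi|^2)$, so $\hat K^A\leq0$ if $\kappa_0$ is small. Splitting the integral at $|w|=(1+|z|)/2$ and using (\ref{decay}), we also find
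\[
\int|G(z+w)+G(z-w)-2G(z)|\,|w|^{-d-\alpha}\dd w\leq C(1+|z|)^{-d-\alpha}.
\]
With $e_r(z)=r^{-\alpha-d}(1+|z|/r)^{-d-\alpha}$, scaling therefore yields
\[
|K^A|\leq Ce_r,\qquad |K^A-K^{A'}|\leq C|A-A'|\,e_r.
\]

Choose a Lipschitz function $\chi\geq0$ supported in the unit ball with $\int\chi^2=1$. Put $\ell=\sqrt r$ and $\chi_y(x)=\ell^{-d/2}\chi((x-y)/\ell)$, and define
\[
M(x,x')=\int K^{\ts(y)}(x-x')\chi_y(x)\chi_y(x')\dd y.
\]
Since $\hat K^A\leq0$, we have $\iint M\dd\mu\dd\mu\leq0$. Moreover
\[
0\leq1-\int\chi_y(x)\chi_y(x')\dd y\leq C\min(1,|z|/\ell)\leq Cr^{\alpha/4}(|z|/r)^{\alpha/2}.
\]
If $\gamma$ is a H\"older exponent of $\ts$ on $\{|y|\leq R+1\}$, it follows that
\[
|K^{\ts(x)}(z)-M(x,x')|\leq C\big(r^{\gamma/2}+r^{\alpha/4}(|z|/r)^{\alpha/2}\big)e_r(z).
\]
By Lemma \ref{l:dom} with $b=\alpha/2$, the integral of $K^{\ts(x)}(x-x')$ is at most $Cr^{\delta-\alpha}N_r(\mu)$, where $\delta=\min(\gamma/2,\alpha/4)$. By symmetry and (\ref{frozen}), this proves the lemma.
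\end{proof}

The next lemma will give an estimate in the opposite direction. Let $d=1$, and let $k_u$ be the stable density with Fourier transform $e^{-c_\alpha u|\xi|^\alpha}$. With $r=u^{1/\alpha}$,
\begin{equation}
|k_u'(z)|\leq\frac{Ck_u(z)}{r+|z|},\qquad |k_u''(z)|\leq\frac{Ck_u(z)}{(r+|z|)^2}. \label{score}
\end{equation}
Indeed, the radial profile $k_{1,n}$ of the stable density in dimension $n$ satisfies $k_{1,n}(z)\asymp(1+|z|)^{-n-\alpha}$ and $k_{1,n}'(z)=-2\pi zk_{1,n+2}(z)$; see \cite{bg,bj}.

We identify measures on $\mathbb{T}=\R/2\pi\mathbb{Z}$ with periodic measures on $\R$. For a probability measure $\mu$ on $\mathbb{T}$ and periodic coefficients, put $p=k_u*\mu$ and
\begin{align*}
P_u(\mu)&=\int_{\mathbb{T}}\frac{|(k_u*(\bs\mu))'|^2-p'\,(k_u*(|\bs|^2\mu))'}{(1+p)^2}\dd x,\\
Q_u(\mu)&=\int_{\mathbb{T}}\frac{(k_u*(g\mu))'}{1+p}\dd x.
\end{align*}

\begin{lemma}[The commutator limit]\label{l:comm}
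Let $\bs$ and $g$ be $2\pi$-periodic with modulus $C\omega$. Put $\Lambda_u=\omega(r)/r$, where $r=u^{1/\alpha}$, and suppose that $\Lambda_u\to\infty$ as $u\to0$. Let $q$ be the density of the absolutely continuous part of $\mu$. Then $|Q_u(\mu)|\leq C\Lambda_u$, and
\[
\Lambda_u^{-2}\Big|P_u(\mu)-\int_{\mathbb{T}}\Big(\frac q{1+q}\Big)^2|(k_u*\bs)'|^2\dd x\Big|
\]
is at most $C$ and tends to $0$ as $u\to0$. The constants do not depend on $\mu$ or on $u\in(0,1]$.
\end{lemma}

\begin{proof}
Write $k=k_u$, $\Lambda=\Lambda_u$, $w=1/(1+p)$ and $\bs_r(x)=r^{-1}\int_x^{x+r}\bs$. Then
\begin{equation}
|\bs_r'|\leq C\Lambda,\qquad|\bs(y)-\bs_r(x)|\leq C\min\big(1,\Lambda\cdot(r+|x-y|)\big), \label{moll}
\end{equation}
and the same bounds hold for $g$ and its average $g_r$. By (\ref{score}), $|(k*(g\mu))'-g_rp'|\leq C\Lambda p$. Also $\int_{\mathbb{T}}wg_rp'=-\int_{\mathbb{T}}g_r'\log(1+p)$. Since $\int_{\mathbb{T}}p=1$, this bounds $Q_u$.

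For a signed periodic measure $\nu$, define
\begin{align*}
U[\nu](x)&=\int_\R(\bs(y)-\bs_r(x))\,k'(x-y)\,\nu(\mathrm{d}y),\\
V[\nu](x)&=\int_\R|\bs(y)-\bs_r(x)|^2k'(x-y)\,\nu(\mathrm{d}y).
\end{align*}
From (\ref{score}) and (\ref{moll}),
\begin{equation}
|U[\nu]|+|V[\nu]|\leq C\Lambda\,k*|\nu|,\qquad|V[\nu]'|\leq C\Lambda^2\,k*|\nu|. \label{UV}
\end{equation}
Expanding the squares shows that the numerator in $P_u(\mu)$ equals $|U[\mu]|^2-p'V[\mu]$. As $w'=-w^2p'$, integration by parts gives
\begin{equation}
P_u(\mu)=\int_{\mathbb{T}}w^2|U[\mu]|^2-\int_{\mathbb{T}}wV[\mu]'. \label{split}
\end{equation}
Let $\lambda$ be Lebesgue measure. Since $\int k'=0$, we have $U[\lambda]=(k*\bs)'$. The uniform bound now follows from (\ref{UV}) and (\ref{split}).

The kernel $k_1$ has an integrable, radially decreasing majorant. Lebesgue's differentiation theorem therefore gives, for almost every $x$,
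\begin{equation}
\big(k_u*|\mu-q(x)\lambda|\big)(x)\to0\qquad\text{as }u\to0. \label{leb}
\end{equation}
At such points $w\to w_0:=1/(1+q)$ and, by (\ref{UV}), $U[\mu]-q\,(k*\bs)'=o(\Lambda)$. Since $w|U[\mu]|\leq C\Lambda$, dominated convergence shows that the first term in (\ref{split}) is $\int_{\mathbb{T}}w_0^2q^2|(k*\bs)'|^2+o(\Lambda^2)$.

For the second term, write $\mu=q\lambda+\mu^{\mathrm{s}}$. By (\ref{UV}) and (\ref{leb}),
\[
\Big|\int_{\mathbb{T}}wV[\mu^{\mathrm{s}}]'\Big|\leq C\Lambda^2\int_{\mathbb{T}}\min(1,k*\mu^{\mathrm{s}})=o(\Lambda^2).
\]
If $v:\mathbb{T}\to[0,1]$ is smooth, integration by parts in the term containing $v$ gives
\[
\Lambda^{-2}\Big|\int_{\mathbb{T}}wV[q\lambda]'\Big|\leq C\|v'\|_\infty\Lambda^{-1}+C\int_{\mathbb{T}}|w-v|\,(k*q).
\]
Since $k_u*q\to q$ in $L^1(\mathbb{T})$, the right-hand side tends to $C\int_{\mathbb{T}}|w_0-v|q$. This can be made arbitrarily small by the choice of $v$.
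\end{proof}

\section{Two Families of Coefficients}

\subsection{The correlation coefficient is a lacunary series}

\begin{condition}\label{c:lac}
We have $d=1$ and $\ts=1$, and $L$ is of $\alpha$-stable type. The functions $f$ and $h$ are Lipschitz and $2\pi$-periodic. The row vector $\bs$ vanishes nowhere, and
\[
\bs(x)=a+\re\sum_{j\geq0}a_je^{\ii2^jx},\qquad a\in\R^m,\quad a_j\in\mathbb{C}^m,
\]
where $|a_j|\leq C2^{-\gamma j}$ for some $\gamma\in(0,1)$.
\end{condition}

For such a model we set
\[
S_n=\sum_{j\leq n}|a_j|^22^{(2-\alpha)j},\qquad S=\lim_nS_n,
\]
\[
\omega_a(r)=\min(1,r)+\sum_j|a_j|\min(1,2^jr).
\]
Both $\bs$ and $g$ have modulus $C\omega_a$, and $\omega_a(r)\leq Cr^\gamma$.

\begin{lemma}\label{l:hardy}
Under Condition \ref{c:lac}, let $I_n=\int_{2^{-n}}^1\omega_a(r)^2r^{\alpha-3}\dd r$.
\begin{description}
\item[i.] We have $\sup_nI_n\leq C(1+S)$, with $C$ depending only on $\alpha$.
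\item[ii.] If $S=\infty$, then $\omega_a(r)/r\to\infty$ as $r\to0$, and there is $C$ such that $I_n\leq C(1+S_n)$ for infinitely many $n$.
\item[iii.] If a modulus $\omega$ fails (\ref{test}), there is a scalar coefficient $\bs$ of the above form with modulus $\omega$, values in $[1/2,3/2]$, and $S=\infty$.
\end{description}
\end{lemma}

\begin{proof}
i. Put $\beta_*=1-\alpha/2$ and $b=\min(\beta_*,\alpha/2)$. For $l\geq0$,
\[
2^{\beta_*l}\omega_a(2^{-l})\leq2^{-\alpha l/2}+\sum_j2^{\beta_*j}|a_j|\,2^{-b|j-l|}.
\]
The sum over $l$ of the squares of the left-hand side dominates $cI_n$. Young's convolution inequality gives the claim.

ii. If $\omega_a(r)/r$ were bounded, then $\sum2^j|a_j|$, and hence $S$, would be finite. Next, the sequence $2^{\gamma j/2}|a_j|$ tends to $0$ and has infinitely many nonzero terms. So for infinitely many $n$ its $n$th term dominates all later ones, and then $\sum_{j>n}|a_j|\leq C|a_n|$. For these $n$ and $r\geq2^{-n}$, deleting the terms $j>n$ changes $\omega_a(r)$ by a bounded factor. Apply part i to the truncated sequence.

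iii. The modulus $\omega_1(r)=\min(\omega(r),r^{\beta_*})$ also fails (\ref{test}). Indeed, either it equals $\omega$ near $0$, or $\omega_1(r)=r^{\beta_*}$ for arbitrarily small $r$. In the second case each corresponding interval $[r,2r]$ contributes at least a fixed positive amount to the integral.

Let $s_j$ be the slope of the chord of $\omega_1$ over $[2^{-j-1},2^{-j}]$. Put $s_{-1}=0$ and $a_j=2^{-j-1}(s_j-s_{j-1})\geq0$. On $[0,1]$, the function $2\sum_ja_j\min(1,2^jr)$ is the piecewise linear interpolant of $\omega_1$ at the points $2^{-j}$, so it lies between $\omega_1/2$ and $\omega_1$. Thus $a_j\leq2^{-\beta_*j}$, $\sum a_j\leq1/2$, and $\bs(x)=1+\sum a_j\cos(2^jx)$ has modulus $\omega$. Since $\omega_a\geq\omega_1/4$ on $[0,1]$, part i forces $S=\infty$.
\end{proof}

These models are well posed. We use the following case of Stroock's theorem \cite{str}. The martingale problem is well posed if the diffusion matrix is bounded, continuous and uniformly positive definite, the drift is bounded and measurable, and the L\'evy measure is constant.

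\begin{lemma}\label{l:unique}
Let $\bs$ and $L$ be as in Condition \ref{c:lac}, and let $b$ be bounded and continuous. For every initial law, the equation $\dd X=b(X)\dd t+\bs(X)\dd W+\dd L$ has a weak solution, and the law of $(X,W)$ is unique on every time interval $[0,T]$.
\end{lemma}

\begin{proof}
Weak existence is standard for bounded continuous coefficients. Choose a Borel orthogonal matrix $O(x)$ with first row $\bs(x)/|\bs(x)|$, and put $W'=\int O(X)\dd W$. The process $(X,W'^2,\dots,W'^m)$ has diffusion matrix $\operatorname{diag}(|\bs|^2,1,\dots,1)$, so its law is unique by Stroock's theorem. We recover $W'^1$ from the continuous martingale part of $X$, and then $W=\int O(X)^\top\dd W'$.
\end{proof}

\subsection{The correlation coefficient is a snowflake curve}\label{s:snow}

Our second family is a special case of the first. It uses Assouad's device \cite{as} of assigning neighbouring scales to different coordinates. For $\beta\in(0,1)$ and an integer $n$, identify $\mathbb{C}$ with $\R^2$, take $m=2n+1$, and let
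\begin{equation}
\bs=(1,\phi_0,\dots,\phi_{n-1}),\qquad\phi_l(x)=\sum_{j\geq0,\ j\equiv l\bmod n}2^{-\beta j}e^{\ii2^jx}. \label{snow}
\end{equation}
Here $|a_j|=\sqrt2\,2^{-\beta j}$, so $S<\infty$ exactly when $\beta>1-\alpha/2$. If $n$ is large enough, depending on $\beta$, then
\begin{equation}
c|x-x'|^\beta\leq|\bs(x)-\bs(x')|\leq C|x-x'|^\beta\qquad\text{for }|x-x'|\leq1. \label{bi}
\end{equation}
The upper bound follows from the formula for $\omega_a$. For the lower bound, choose $j\geq0$ with $1/2<2^j|x-x'|\leq1$, and consider the series $\phi_l$ containing the index $j$. The increment of its term of index $j$ has size at least $2\sin(1/4)\,2^{-\beta j}$. The increments of its other terms total at most
\[
2^{-\beta j}\sum_{i\geq1}\big(2\cdot2^{-\beta ni}+2^{-(1-\beta)ni}\big),
\]
which is less than $2^{-\beta j}/4$ for large $n$.

\section{The Reference Measure and Conditional Copies}

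Fix $T>0$ and $R\in(0,\infty]$. The value $R=\infty$ is used only when the coefficients are bounded. Let $\tau=\inf\{t:|X_t|\geq R\}$, and define
\[
B_t=W_t+\int_0^{t\wedge\tau}h(X_s)\dd s,
\]
\[
\frac{\dd\Pt}{\dd\Pp}=\exp\Big(-\int_0^{T\wedge\tau}h(X_s)^\top\dd W_s-\frac12\int_0^{T\wedge\tau}|h(X_s)|^2\dd s\Big).
\]
The integrand is bounded, so $\Pt$ is a probability measure equivalent to $\Pp$. By Girsanov's theorem, $(B,L)$ is an $\cF_t$-L\'evy process on $[0,T]$ under $\Pt$, with the law that $(W,L)$ has under $\Pp$. Up to time $\tau$ we have $B=Y$ and
\begin{equation}
\dd X=g(X)\dd t+\bs(X)\dd B+\ts(X_-)\dd L. \label{ref}
\end{equation}
Let $\mathcal{K}(B,\cdot)$ be the $\Pt$-conditional law of $(X_{\cdot\wedge\tau},L)$ given $B$, all on $[0,T]$. It defines the jointly measurable family
\[
\mu_t=\Pt(X_t\in\cdot\,,\ t<\tau\mid B),\qquad t\leq T.
\]
Since $B$ is an $\cF_t$-Brownian motion, conditioning on $B_{[0,t]}$ gives the same measure.

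Call a Borel set $\Gamma\subset\R^d\times C([0,t];\R^m)$ \emph{thin} if all its sections $\{x:(x,y)\in\Gamma\}$ are Lebesgue null, and \emph{very thin} if they are all countable. For a kernel $y\mapsto\nu^y$ of finite measures, the set
\[
\{(x,y):\limsup_nn^d\nu^y(\{x':|x'-x|<1/n\})=\infty\}
\]
is thin and carries the singular part of each $\nu^y$. The set $\{(x,y):\nu^y(\{x\})>0\}$ is very thin and carries the atoms. Hence a conditional law is almost surely absolutely continuous if and only if the joint law charges no thin set. It is almost surely singular if and only if the joint law is carried by a thin set. Very thin sets characterise atomless and purely atomic conditional laws in the same way.

\begin{lemma}\label{l:transfer}
Fix $t\leq T$. If, for every integer $R$, the measure $\mu_t$ is almost surely absolutely continuous (respectively, atomless), then so is $\pi_t$. If the coefficients are bounded, $R=\infty$, and $\mu_t$ is almost surely singular (respectively, purely atomic), then so is $\pi_t$.
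\end{lemma}

\begin{proof}
The events $\{(X_t,Y_{[0,t]})\in\Gamma,\ t<\tau\}$ and $\{(X_t,B_{[0,t]})\in\Gamma,\ t<\tau\}$ coincide. The two measures have the same null sets, and $\tau\to\infty$ as $R\to\infty$. Apply the characterisations above.
\end{proof}

On a new space, take a Brownian motion $B$ and, conditionally on it, independent samples $(X^i,L^i)$, $i\geq0$, from $\mathcal{K}(B,\cdot)$. We keep the notation $\Pt$, $\Et$ and $\cF_t$ for the probability, the expectation and the augmented joint filtration there. Let $\tau^i$ be the exit time of $X^i$, and put $\zeta=\tau^0\wedge\tau^1$ and $D=X^0-X^1$. For bounded Borel $\phi$,
\begin{equation}
\Et\big[\phi(X_t^0,X_t^1);\,t<\zeta\big]=\Et\iint\phi\dd\mu_t\dd\mu_t. \label{pair}
\end{equation}

\begin{lemma}\label{l:copies}
Each $(B,L^i)$ is a L\'evy process in the joint filtration, and $X^i$ solves (\ref{ref}) up to $\tau^i$ with $L^i$ in place of $L$. For $\Phi\in C_b^{1,2}([0,T]\times\R^d)$, the process
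\[
\Phi_{t\wedge\zeta}(D_{t\wedge\zeta})-\int_0^{t\wedge\zeta}\big[\partial_s\Phi_s(D_s)+\cG\Phi_s(X_s^0,X_s^1)\big]\dd s
\]
is a martingale.
\end{lemma}

\begin{proof}
If $\phi$ is a bounded functional of $(X_{\cdot\wedge\tau},L)$ up to time $t$, then $\mathcal{K}(B,\phi)$ is almost surely a function of $B_{[0,t]}$. Take a finite product of such functionals of copies other than the $i$th. Its conditional expectation given $(B,X^i,L^i)$ is again a function of $B_{[0,t]}$. It follows that the increments of $(B,L^i)$ after $t$ are independent of the joint past. The equation holds for the copy because it has the same joint law as the original.

As $L$ is independent of $B$, the processes $B,L^0,L^1,\dots$ are independent. They therefore have no common jumps and zero mutual covariations. It\^o's formula gives the last assertion.
\end{proof}

\section{The Reference Conditional Distribution}

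We now determine the type of $\mu_t$ in four situations.

\begin{proposition}\label{p:L2}
Assume Conditions \ref{c:reg} and \ref{c:noise}, and
\begin{equation}
\int_0^1\frac{\omega(r)^2}{r^3\Psi(r)}\dd r<\infty. \label{gentest}
\end{equation}
Then, for $R<\infty$, the measure $\mu_T$ almost surely has a density in $L^2(\R^d)$.
\end{proposition}

\begin{proof}
Since $\omega(r)\geq\omega(1)r$ on $[0,1]$, the function $\Theta(r)=\int_0^r\dd\rho/(\rho\Psi(\rho))$ is finite there. Choose $0<\kappa\leq\kappa_0$ with $\kappa T<\Theta(1)$. For small $\varepsilon>0$, define $r(t)\in(0,1)$ by
\[
\Theta(r(t))=\Theta(\varepsilon)+\kappa(T-t).
\]
Then $r(T)=\varepsilon$, $r(0)\geq r_*:=\Theta^{-1}(\kappa T)$, and $\dot r=-\kappa r\Psi(r)$. In particular $\partial_tG_{r(t)}=\kappa\Psi(r)H_r$.

Put $n(t)=\Et N_{r(t)}(\mu_t)$, a bounded function. Apply Lemma \ref{l:copies} to $\Phi_t=G_{r(t)}\geq0$. With (\ref{pair}) and Lemma \ref{l:shrink}, this gives
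\[
n(t)\leq G(0)r_*^{-d}+C\int_0^t\Big(\frac{\omega(r(s))^2}{r(s)^2}+r(s)^\delta\Psi(r(s))\Big)n(s)\dd s.
\]
The integral over $[0,T]$ of the factor in parentheses is at most
\[
\frac1\kappa\int_0^1\Big(\frac{\omega(r)^2}{r^3\Psi(r)}+r^{\delta-1}\Big)\dd r<\infty.
\]
By Gronwall's lemma, $n(T)=(2\pi)^{-d}\Et\int\hat G(\varepsilon\xi)|\hat\mu_T(\xi)|^2\dd\xi$ is bounded independently of $\varepsilon$. Letting $\varepsilon\downarrow0$ gives $\Et\int|\hat\mu_T|^2<\infty$.
\end{proof}

\begin{proposition}\label{p:singular}
Assume Condition \ref{c:lac} with $S=\infty$, and take $R=\infty$. For almost every $t\leq T$, the measure $\mu_t$ is almost surely singular.
\end{proposition}

\begin{proof}
It suffices to treat the projection of $\mu_t$ onto $\mathbb{T}$, which we also call $\mu_t$. Let $J$ be the generator of $L$. The filtering equation with zero sensor \cite{fkk,ccc} reads, for smooth periodic $\phi$,
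\[
\dd\mu_t(\phi)=\mu_t\big(g\phi'+\tfrac12|\bs|^2\phi''+J\phi\big)\dd t+\mu_t(\phi'\bs)\dd B_t.
\]
Hence, for fixed $u\in(0,1]$ and $x$, the process $p=k_u*\mu_t(x)$ satisfies
\[
\dd p=\big[Jp-(k_u*(g\mu_t))'+\tfrac12(k_u*(|\bs|^2\mu_t))''\big]\dd t-(k_u*(\bs\mu_t))'\dd B_t.
\]
All the coefficients here are bounded. Define
\[
\mathcal{H}(t,u)=\Et\int_{\mathbb{T}}\log(1+k_u*\mu_t)\dd x\in[0,1].
\]
Since $F_0$ is finite, $\|Jp-\partial_up\|_{L^1(\mathbb{T})}\leq2F_0(\R)$. Apply It\^o's formula to $\log(1+p)$, take expectations, and integrate by parts in $x$. The result is
\[
\mathcal{H}(T,u)-\mathcal{H}(0,u)=\int_0^T\Big[\partial_u\mathcal{H}(t,u)-\Et Q_u(\mu_t)-\tfrac12\Et P_u(\mu_t)\Big]\dd t+O(1),
\]
uniformly in $u$. Now integrate in $u$. Because $0\leq\mathcal{H}\leq1$, we obtain a constant $C$ such that
\begin{equation}
\int_\varepsilon^1\Et\int_0^T\big[P_u(\mu_t)+2Q_u(\mu_t)\big]\dd t\dd u\leq C\qquad\text{for all }\varepsilon\in(0,1). \label{budget}
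\end{equation}

Let $q_t=\liminf_nk_{1/n}*\mu_t$. This is a jointly measurable version of the density of the absolutely continuous part of $\mu_t$. Put
\[
\theta(x)=\Et\int_0^T\Big(\frac{q_t(x)}{1+q_t(x)}\Big)^2\dd t.
\]
We must show that $\int_{\mathbb{T}}\theta=0$. By Lemma \ref{l:hardy}.ii, Lemma \ref{l:comm} applies with $\omega=\omega_a$. Together with dominated convergence, it gives, as $u\to0$,
\begin{equation}
\Et\int_0^T\big[P_u(\mu_t)+2Q_u(\mu_t)\big]\dd t=\int_{\mathbb{T}}\theta\,|(k_u*\bs)'|^2\dd x+o(\Lambda_u^2). \label{asym}
\end{equation}

We have $(k_u*\bs)'=\re\sum_jb_j(u)e^{\ii2^jx}$, where $b_j(u)=\ii2^je^{-c_\alpha u2^{\alpha j}}a_j$. Also $\sum_j|b_j(u)|\leq C\Lambda_u$. In the expansion of $|(k_u*\bs)'|^2$, the constant term is $\frac12\sum_j|b_j|^2$. Every other term arising from a pair $(j,l)$ has frequency at least $2^{\max(j,l)-1}$ in absolute value. For each $n\geq 1$, therefore,
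\[
\Big|\int_{\mathbb{T}}\theta\,|(k_u*\bs)'|^2-\frac12\sum_j|b_j(u)|^2\int_{\mathbb{T}}\theta\Big|\leq C_n+C\Lambda_u^2\sup_{|l|\geq2^{n-1}}|\hat\theta(l)|,
\]
with $C_n$ independent of $u$. By the Riemann--Lebesgue lemma the left-hand side is $o(\Lambda_u^2)$. Combining this with (\ref{budget}) and (\ref{asym}), we get
\begin{equation}
\Big(\int_{\mathbb{T}}\theta\Big)\int_\varepsilon^1\sum_j|b_j(u)|^2\dd u\leq C+\int_\varepsilon^1\eta(u)\Lambda_u^2\dd u, \label{final}
\end{equation}
where $\eta\geq0$ is bounded and $\eta(u)\to0$ as $u\to0$.

Take $\varepsilon=2^{-\alpha n}$. For $1\leq j\leq n$, integrate $|b_j(u)|^2$ over $[2^{-\alpha j},2^{-\alpha(j-1)}]$ only. This shows that the $u$-integral on the left of (\ref{final}) is at least $c(S_n-S_0)$. On the right, $\int_\varepsilon^1\Lambda_u^2\dd u=\alpha I_n$. Along the subsequence in Lemma \ref{l:hardy}.ii, the right-hand side is thus $o(S_n)$. Since $S_n\to\infty$, we conclude that $\int_{\mathbb{T}}\theta=0$.
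\end{proof}

\begin{proposition}\label{p:noatoms}
Let $L$ be of $\alpha$-stable type and $\ts=I$. If $\alpha<1$, assume also Condition \ref{c:reg} with $\omega(r)=r^{1-\alpha/2}$. Then, for $R<\infty$ and almost every $t\leq T$, the measure $\mu_t$ is almost surely atomless.
\end{proposition}

\begin{proof}
For $0<\varepsilon\leq1$, put
\[
\rho=(|z|^2+\varepsilon^2)^{1/2},\qquad\Phi_\varepsilon(z)=1-\exp(-\rho^{\alpha\wedge1}).
\]
Then $\cJ\Phi_\varepsilon=\int\Delta_w\,F(\mathrm{d}w)$, where $\Delta_w=\Phi_\varepsilon(z+w)+\Phi_\varepsilon(z-w)-2\Phi_\varepsilon(z)$. We claim that $\cG\Phi_\varepsilon(x,x')\geq-C$ for $|x|,|x'|\leq R$, uniformly in $\varepsilon$.

If $\alpha\geq1$, this follows from $0\leq\Phi_\varepsilon\leq1$, $|\nabla\Phi_\varepsilon|\leq1$ and $D^2\Phi_\varepsilon\geq-I$. If $\alpha<1$, then $|\nabla\Phi_\varepsilon|\leq C\rho^{\alpha-1}$ and $|D^2\Phi_\varepsilon|\leq C\rho^{\alpha-2}$, so Condition \ref{c:reg} bounds the drift and diffusion terms. For $|w|\leq\rho/2$ we have $|\Delta_w|\leq C|w|^2\rho^{\alpha-2}$, and for $|w|>\rho/2$ we have $\Delta_w\geq-2\rho^\alpha$. Since $F\leq F_\alpha$, the claim follows.

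On the diagonal, $\cG\Phi_\varepsilon$ equals the constant $m_\varepsilon=2\int(\Phi_\varepsilon(w)-\Phi_\varepsilon(0))F(\mathrm{d}w)$. By Fatou's lemma $m_\varepsilon\to\infty$, because $\int_{|w|\leq1}|w|^{\alpha\wedge1}F(\mathrm{d}w)=\infty$. Lemma \ref{l:copies} and (\ref{pair}) give
\[
m_\varepsilon\,\Et\int_0^T\sum_x\mu_t(\{x\})^2\dd t\leq1+CT.
\]
Let $\varepsilon\to0$.
\end{proof}

\begin{proposition}\label{p:atomic}
Assume Condition \ref{c:lac} and (\ref{bi}), with $\alpha<1$ and $1/2\leq\beta<1-\alpha/2$, and take $R=\infty$. For almost every $t\leq T$, the measure $\mu_t$ is almost surely purely atomic.
\end{proposition}

\begin{proof}
Fix $i\geq1$, and now write $D=X^0-X^i$, $\Sigma=\bs(X^0)-\bs(X^i)$ and $b=g(X^0)-g(X^i)$. The processes $b$ and $\Sigma$ are bounded. When $|D|\leq1$, we have $|\Sigma|\asymp|D|^\beta$ and $|b|\leq C|\Sigma|$. Since $\alpha<1$, each $L^i$ is the absolutely convergent sum of its jumps.

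We use the approximation of \cite{yw}. There are even $C^2$ functions $\phi_n\to|\cdot|$ with $|\phi_n'|\leq1$, $\phi_n'\to\operatorname{sgn}$ and $0\leq\phi_n''(z)\leq2/(n|z|)$. As $2\beta\geq1$, we have $\phi_n''(D)|\Sigma|^2\leq C/n$. Passing to the limit in It\^o's formula gives
\begin{equation}
|D_t|=|D_0|+\int_0^t\operatorname{sgn}(D_s)(b_s\dd s+\Sigma_s\dd B_s)+\sum_{s\leq t}(|D_s|-|D_{s-}|). \label{tanaka}
\end{equation}

Choose $\theta\in(\alpha,2-2\beta)$. Then $\theta<1$ and $\kappa:=2-2\beta-\theta>0$. For $v\geq0$ and $0\leq\varepsilon\leq1$, let $U_\varepsilon(v)=1-\exp(-(v+\varepsilon)^\theta)$. A jump of $D$ of size $w$ changes $U_\varepsilon(|D|)$ by at most $\min(1,|w|^\theta)$, which is $F$-integrable. For $\varepsilon>0$ and $v=|D|\leq1$,
\begin{align*}
U_\varepsilon'(v)|b|+\tfrac12U_\varepsilon''(v)|\Sigma|^2
&\leq C(v+\varepsilon)^{\theta-1}|\Sigma|-c(v+\varepsilon)^{\theta-2}|\Sigma|^2\\
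&\leq C-c(v+\varepsilon)^{\theta-2}v^{2\beta},
\end{align*}
by Young's inequality. For $v>1$ the left-hand side is at most $C$. Apply It\^o's formula using (\ref{tanaka}), and let $\varepsilon\downarrow0$. For $s\leq t$ we obtain
\[
\Et\Big[U_0(|D_t|)+c\int_s^t1_{\{0<|D_v|\leq1\}}|D_v|^{-\kappa}\dd v\ \Big|\ \cF_s\Big]\leq|D_s|^\theta+C(t-s).
\]
Let $\delta,\eta\in(0,1)$. Treat $\{0<|D|\leq\eta\}$ with the integral term, and $\{|D|>\eta\}$ with Markov's inequality. On the event $\{|D_s|^\theta\leq\delta\}$, this gives
\begin{equation}
\Et\Big[\int_s^{s+\delta}1_{\{D_t\neq0\}}\dd t\ \Big|\ \cF_s\Big]\leq C\delta\,(\eta^\kappa+\delta\eta^{-\theta}). \label{stick}
\end{equation}

Given $B$, the points $X_s^0,X_s^1,\dots$ are independent with a common law. Almost surely, therefore, some $i\geq1$ satisfies $|X_s^0-X_s^i|^\theta\leq\delta$. The first such index is $\cF_s$-measurable. Use (\ref{stick}) with this index, and sum over a partition of $[0,T]$ into intervals of length $\delta$. This yields
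\[
\int_0^T\Pt\big(X_t^0\neq X_t^i\text{ for all }i\geq1\big)\dd t\leq CT(\eta^\kappa+\delta\eta^{-\theta}).
\]
Let $\delta\to0$ and then $\eta\to0$. For almost every $t$, the point $X_t^0$ almost surely coincides with some $X_t^i$, $i\geq1$. Given $(B,X^0)$, this has probability zero unless $X_t^0$ is an atom of $\mu_t$. Hence $\mu_t$ is carried by its atoms.
\end{proof}

\section{Densities, Singular Filters and Atoms}

We return to the original measure $\Pp$. Each statement below holds for every solution of (\ref{model}) and every law of $X_0$.

\begin{theorem}\label{th:density}
Assume Conditions \ref{c:reg} and \ref{c:noise} and the integral test (\ref{gentest}). Then, for every $t>0$, the filter $\pi_t$ is almost surely absolutely continuous with respect to Lebesgue measure, and also with respect to the law of $X_t$.
\end{theorem}

\begin{proof}
The first assertion follows from Proposition \ref{p:L2} with $T=t$ and Lemma \ref{l:transfer}. The law of $X_t$ is $\E\pi_t$, so it too has a density. Almost surely $\pi_t$ gives no mass to the zero set of that density, which proves the second assertion.
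\end{proof}

For noise of $\alpha$-stable type, (\ref{gentest}) is equivalent to (\ref{test}).

\begin{theorem}\label{th:dichotomy}
Assume Condition \ref{c:lac}, and let $t>0$. Then $X_t$ has a density, and the following dichotomy holds.
\begin{description}
\item[i.] If $\sum_j|a_j|^22^{(2-\alpha)j}<\infty$, then $\pi_t$ almost surely has a density.
\item[ii.] If $\sum_j|a_j|^22^{(2-\alpha)j}=\infty$, then $\pi_t$ is almost surely singular with respect to Lebesgue measure, and hence with respect to the law of $X_t$.
\end{description}
\end{theorem}

\begin{proof}
Part i follows from Lemma \ref{l:hardy}.i, Remark \ref{r:reg} and Theorem \ref{th:density}.

Next let $c_0=\frac12\min|\bs|>0$. By Stroock's theorem, $X$ has the same law as a weak solution of
\[
\dd X=f(X)\dd t+(|\bs(X)|^2-c_0^2)^{1/2}\dd W'+\dd(c_0V+L),
\]
where $W'$ and $V$ are scalar Brownian motions and $W',V,L$ are independent. Regard $W'$ as the observation and $c_0V+L$ as the hidden noise. Then $\Psi(r)\geq cr^{-2}$, and Theorem \ref{th:density} applies with $\omega(r)=r^{\min(\gamma,1/2)}$. So $X_t$ has a density for every $t>0$. Take $R=\infty$ and $T=t$. The same argument, with $g$ in place of $f$, shows that $X_s$ has a density under $\Pt$ for $0<s\leq t$.

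For part ii we must pass from almost every time to the given time $t$. Consider first a solution whose initial law $\nu$ is standard Gaussian. By Proposition \ref{p:singular}, there are $\delta\in(0,t)$ and a thin set $\Gamma$ that almost surely contains its pair $(X_\delta,B_{[0,\delta]})$.

Now take the given solution. Under $\Pt$, the shifted pair $(X_{t-\delta+\cdot},B_{t-\delta+\cdot}-B_{t-\delta})$ solves (\ref{ref}) with an initial law $\nu'\ll\nu$. By Lemma \ref{l:unique}, its law is that of the solution of (\ref{ref}) started from $\nu$, reweighted by $(\mathrm{d}\nu'/\mathrm{d}\nu)(X_0)$. Therefore
\[
\big(X_t,\,(B_{t-\delta+s}-B_{t-\delta})_{s\leq\delta}\big)\in\Gamma\qquad\text{almost surely}.
\]
The law of $(X_t,B_{[0,t]})$ is thus carried by a thin set, so $\mu_t$ is almost surely singular. Lemma \ref{l:transfer} completes the proof.
\end{proof}

\begin{theorem}\label{th:sharp}
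Let $d\geq1$ and $0<\alpha<2$. Let $L$ be of $\alpha$-stable type, let $\ts=I$, and let $\omega$ be a modulus.
\begin{description}
\item[i.] Suppose that $\int_0^1\omega(r)^2r^{\alpha-3}\dd r<\infty$ and that $\bs$ has modulus $\omega$. If $\alpha\leq1$, suppose also that $f$ and $h$ are locally Lipschitz. Then, for every $t>0$, the filter $\pi_t$ almost surely has a density.
\item[ii.] Suppose that $\int_0^1\omega(r)^2r^{\alpha-3}\dd r=\infty$. There is a bounded $\bs$ with modulus $\omega$, with $m=1$, for which the following holds when $f=0$ and $h=0$. The system has a weak solution for every initial law, and for every solution and every $t>0$ the filter $\pi_t$ is almost surely singular.
\end{description}
\end{theorem}

\begin{proof}
Part i follows from Theorem \ref{th:density} and Remark \ref{r:reg}, since $\sqrt r$ satisfies (\ref{test}) when $\alpha>1$.

For part ii, let $\bs_1$ be the scalar coefficient of Lemma \ref{l:hardy}.iii, and put $\bs(x)=(\bs_1(x_1),0,\dots,0)^\top$. Weak solutions exist because $\bs$ is bounded and continuous. The first coordinate of the signal, together with $Y$, satisfies Condition \ref{c:lac} with $S=\infty$. By Theorem \ref{th:dichotomy}, the first marginal of $\pi_t$ is singular. Hence so is $\pi_t$.
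\end{proof}

\begin{theorem}\label{th:atoms}
Let $L$ be of $\alpha$-stable type and $\ts=I$.
\begin{description}
\item[i.] Suppose that $\alpha\geq1$, or that $\alpha<1$ and Condition \ref{c:reg} holds with $\omega(r)=r^{1-\alpha/2}$. Then, for almost every $t>0$, the filter $\pi_t$ almost surely has no atoms.
\item[ii.] Suppose that $\alpha<1$, and that Condition \ref{c:lac} and (\ref{bi}) hold with $1/2\leq\beta<1-\alpha/2$. Then, for every $t>0$, the filter $\pi_t$ is almost surely purely atomic.
\end{description}
\end{theorem}

\begin{proof}
Part i follows from Proposition \ref{p:noatoms}, applied for all integers $R$ and $T$, and Lemma \ref{l:transfer}. For part ii, repeat the last two paragraphs of the proof of Theorem \ref{th:dichotomy}, with Proposition \ref{p:atomic} in place of Proposition \ref{p:singular} and very thin sets in place of thin sets.
\end{proof}

\begin{remark}
The family (\ref{snow}) displays all three types of measure. Let $\alpha<1$ and $1/2\leq\beta<1$. Choose $n$ so that (\ref{bi}) holds, and take any Lipschitz $2\pi$-periodic $f$ and $h$. At each positive time, the filter
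\begin{itemize}
\item has a density if $\beta>1-\alpha/2$;
\item is singular if $\beta=1-\alpha/2$, and is then also atomless at almost every time;
\item is purely atomic if $\beta<1-\alpha/2$.
\end{itemize}
A bounded H\"older function is H\"older of every smaller exponent, so atomic examples exist at all exponents below $1-\alpha/2$. With truncated jumps and a square integrable $X_0$, these models belong to the jump-diffusion class of \cite{ccc}. In the last two cases the filtering equations hold as equations for measures, but the filter has no density at any fixed positive time, however smooth the initial law.
\end{remark}

\begin{thebibliography}{99}

\bibitem{as} P. Assouad, Plongements lipschitziens dans $\R^n$, \emph{Bull. Soc. Math. France} 111 (1983), 429--448.

\bibitem{bm} J.-M. Bismut and D. Michel, Diffusions conditionnelles I, \emph{J. Funct. Anal.} 44 (1981), 174--211.

\bibitem{bg} R. M. Blumenthal and R. K. Getoor, Some theorems on stable processes, \emph{Trans. Amer. Math. Soc.} 95 (1960), 263--273.

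\bibitem{bj} K. Bogdan and T. Jakubowski, Estimates of heat kernel of fractional Laplacian perturbed by gradient operators, \emph{Comm. Math. Phys.} 271 (2007), 179--198.

\bibitem{ccc} T. Cass, M. Clark and D. Crisan, The filtering equations revisited, arXiv:1407.6043.

\bibitem{dgg} A. Davie, F. Germ and I. Gy\"ongy, On partially observed jump diffusions II. The filtering density, arXiv:2205.14534.

\bibitem{df} A. Debussche and N. Fournier, Existence of densities for stable-like driven SDE's with H\"older continuous coefficients, \emph{J. Funct. Anal.} 264 (2013), 1757--1778.

\bibitem{dl} R. J. DiPerna and P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, \emph{Invent. Math.} 98 (1989), 511--547.

\bibitem{fjk} E. B. Fabes, D. S. Jerison and C. E. Kenig, Necessary and sufficient conditions for absolute continuity of elliptic-harmonic measure, \emph{Ann. of Math.} 119 (1984), 121--141.

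\bibitem{fu} C. Foucart and G. Uribe Bravo, Local extinction in continuous-state branching processes with immigration, \emph{Bernoulli} 20 (2014), 1819--1844.

\bibitem{fp} N. Fournier and J. Printems, Absolute continuity for some one-dimensional processes, \emph{Bernoulli} 16 (2010), 343--360.

\bibitem{fkk} M. Fujisaki, G. Kallianpur and H. Kunita, Stochastic differential equations for the non linear filtering problem, \emph{Osaka J. Math.} 9 (1972), 19--40.

\bibitem{gg} F. Germ and I. Gy\"ongy, On partially observed jump diffusions III. Regularity of the filtering density, arXiv:2211.07239.

\bibitem{kak} S. Kakutani, On equivalence of infinite product measures, \emph{Ann. of Math.} 49 (1948), 214--224.

\bibitem{ks} G. Kallianpur and C. Striebel, Estimation of stochastic systems: arbitrary system process with additive white noise observation errors, \emph{Ann. Math. Statist.} 39 (1968), 785--801.

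\bibitem{k} N. V. Krylov, Filtering equations for partially observable diffusion processes with Lipschitz continuous coefficients, arXiv:0908.1935.

\bibitem{kr} N. V. Krylov and B. L. Rozovskii, On conditional distributions of diffusion processes, \emph{Math. USSR Izv.} 12 (1978), 336--356.

\bibitem{kx} T. G. Kurtz and J. Xiong, Particle representations for a class of nonlinear SPDEs, \emph{Stochastic Process. Appl.} 83 (1999), 103--126.

\bibitem{ljr} Y. Le Jan and O. Raimond, Integration of Brownian vector fields, \emph{Ann. Probab.} 30 (2002), 826--873.

\bibitem{p} E. Pardoux, Stochastic partial differential equations and filtering of diffusion processes, \emph{Stochastics} 3 (1979), 127--167.

\bibitem{sgh} S. Srinivasan, V. Gupta and H. Honnappa, The variational approach in filtering and correlated noise, arXiv:2604.03001.

\bibitem{str} D. W. Stroock, Diffusion processes associated with L\'evy generators, \emph{Z. Wahrsch. Verw. Gebiete} 32 (1975), 209--244.

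\bibitem{yw} T. Yamada and S. Watanabe, On the uniqueness of solutions of stochastic differential equations, \emph{J. Math. Kyoto Univ.} 11 (1971), 155--167.

\bibitem{zyg} A. Zygmund, \emph{Trigonometric Series}, Vol. I, 2nd ed., Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
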